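# Nearly Tight Worst-Case Error for Low-Sensitivity Queries over Large Domains under One-Round Shuffle-DP with a Few Poisoning Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

When all users are honest, the shuffle model of differential privacy (shuffle-DP) can answer every sensitivity-1 query as accurately as a trusted curator. Defenses against poisoning attackers, who may drop out or flood the shufflers, are known for union-preserving queries. We determine what a constant number $k\ge1$ of such attackers costs for general queries. Consider one-round protocols with $n$ users, a domain of size $U\ge n$, constant $\varepsilon\le 1$, and inverse-polynomial $\delta\le1/n$. Assume that attackers do not see the honest users' messages before sending their own. Then the optimal worst-case error over sensitivity-1 queries is, up to a logarithmic factor,

$$\min\{n,\ (nU)^{k/(2k+2)}\}.$$

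A single attacker therefore raises the worst-case error from $O(1)$ to $\Omega(\sqrt n)$. For an explicit filtered join with $U=O(n^3)$, tolerating one silent user already forces error $\Omega(n)$. The lower bound allows any number of shufflers and messages. The matching defense applies to every sensitivity-1 query and calibrates correlated noise to the query's higher-order differences. It uses multiple shufflers with access lists and needs no trusted dealer or computational assumption, but it is not efficient.

## 1 Introduction

*Differential privacy* (DP) [12] comes with a general recipe. If one record can change a query by at most 1, a trusted curator can answer it with error $O(1/\varepsilon)$. *Shuffle-DP* [9] replaces the curator with anonymous channels. Each user encodes its record as messages, shufflers hide who sent what, and an untrusted analyzer computes the answer. Bitansky, Erabelli, Garg and Ishai [6] showed that every central mechanism can be realized in this way with essentially the same utility. The recipe thus survives the removal of the curator, provided that all users follow the protocol.

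### 1.1 Poisoning Attack

Wang et al. [22] study corrupted users with two abilities. They can *drop out*, which removes randomness that protects other users. They can also *flood* the shufflers with arbitrary messages. Using a tree of shufflers, Wang et al. defend every union-preserving query, meaning $Q(D_1\uplus D_2)=Q(D_1)+Q(D_2)$. For a constant number of attackers, their error grows by only a polylogarithmic factor.

Their detection and recovery steps both add up answers for disjoint groups of users. They leave open whether more general queries, such as joins and projections, can be defended.

**Problem Statement.** *Is low sensitivity enough for an accurate answer under poisoning? If it is not, what is the smallest error that can be guaranteed for every sensitivity-1 query?*

### 1.2 Our Results

We count the two abilities separately. A protocol is *$p$-private* if it remains $(\varepsilon,\delta)$-DP when up to $p$ users drop out. Its error is measured against up to $q$ attackers who send arbitrary messages without seeing the honest users' coins. The setting with $k$ poisoning attackers is $p=q=k$. Throughout, $\Lambda=\log(nU/\delta)$.

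**Theorem 1.1.** *Fix integers $p,q\ge0$ with $r=p+q\ge1$. Let $n$ be sufficiently large, $U\ge n$, $U^{-1/2}\le\varepsilon\le1$, and $0<\delta\le1/n$. Put*

$$W=\min\Big\{n,\ \big(U^p n^q/\varepsilon^2\big)^{1/(r+2)}\Big\}.$$

*With constants depending only on $p$ and $q$, the following hold for one-round protocols with multiple shufflers.*

- *For every sensitivity-1 query and every $\beta>0$, some $p$-private protocol has error $O(W\Lambda^{2/(r+2)})$ against $q$ attackers, with probability at least $1-\beta$.*
- *For some sensitivity-1 query, every $p$-private protocol that has error $\alpha$ against $q$ attackers with probability at least $2/3$ satisfies $\alpha=\Omega(W)$.*

| Threat | $(p,q)$ | Optimal worst-case error |
|---|---|---|
| None [6] | $(0,0)$ | $O(1)$ |
| One drop-out, no flooding | $(1,0)$ | $\tilde\Theta(\min\{n,U^{1/3}\})$ |
| One flooder, no drop-out | $(0,1)$ | $\tilde\Theta(n^{1/3})$ |
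| One poisoning attacker | $(1,1)$ | $\tilde\Theta(\min\{n,(nU)^{1/4}\})$ |
| $k=O(1)$ poisoning attackers | $(k,k)$ | $\tilde\Theta(\min\{n,(nU)^{k/(2k+2)}\})$ |

*Table 1. Error over all sensitivity-1 queries, for $U\ge n$, constant $\varepsilon\le1$ and $0<\delta\le 1/n$. The tilde hides a power of $\Lambda$.*

The theorem and its proof give three contributions.

- **A limit on general defenses.** No one-round framework can extend the polylogarithmic overhead of [22] to all queries. The universality theorem of [6] also cannot be made to tolerate even one drop-out (Sections 5 and 6).
- **A near-optimal general defense.** We define the *curvature* of a query and give a protocol whose error is proportional to it. We then approximate every sensitivity-1 query by one of controlled curvature (Section 4).
- **Consequences for joins and projection.** With a constant number of attackers, distinct count and the unfiltered key join have logarithmic error. Adding a filter to the join can force linear error (Section 6).

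The upper bounds are information-theoretic. Their communication is finite but at least exponential in $n$.

### 1.3 Related Work

Besides [22], manipulation in the shuffle model has been studied for histograms [11] and vector sums [1]. Balcer et al. [2] formalized privacy under drop-outs. They and Cheu and Ullman [10] proved lower bounds for protocols that tolerate a constant *fraction* of drop-outs. Chen et al. [8] proved lower bounds under limits on the number of messages. Our lower bound needs neither assumption. It does rely on having one round, since two rounds support general secure computation with an honest majority [4].

In one round, an evaluator can try every input of an absent party. This is the *residual function* attack [16, 3]. Halevi et al. [15] introduced robust additive randomized encodings, which leak only the residual function. They and Bitansky and Freizeit [7] constructed such encodings from obfuscation. Lemma 4.1 proves the statistical variant that we need. It borrows pairwise-consistent views from [19] and authentication of outputs from [20]. Our main concern is how to make the residual function itself differentially private.

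Gaussian process noise for releasing functions is due to Hall et al. [17]. Our smoothing step uses the classical Poisson chaos expansion [21]. The decoupling step of our lower bound follows fingerprinting arguments [14]. Sums of inner products over blocks, similar to our join example, appear in the two-party lower bound of [8].

## 2 Preliminary

### 2.1 Notation

User $i\in[n]$ holds $x_i\in\mathcal X$, where $|\mathcal X|=U$. The dataset $D$ is the multiset of these records. We identify multisets with their histograms, and write $z+b$ for $z$ with record $b$ inserted. A real-valued query $Q$ has *sensitivity 1* if replacing one record changes it by at most 1. Hidden constants depend only on $p$ and $q$, and $n$ is assumed to exceed such a constant.

### 2.2 Differential Privacy

Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on inputs differing in one record are $(\varepsilon,\delta)$-indistinguishable. Post-processing preserves this property.

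**Lemma 2.1 (Standard properties; see [13]).**

1. *The outputs of an $(\varepsilon,\delta)$-DP mechanism on inputs differing in $s$ records are $(s\varepsilon,se^{s\varepsilon}\delta)$-indistinguishable.*
2. *For $\varepsilon\le1$ and $\delta\le1/2$, the Gaussians $\mathcal N(0,\sigma^2\mathrm{Id})$ and $\mathcal N(\theta,\sigma^2\mathrm{Id})$ are $(\varepsilon,\delta)$-indistinguishable if $\sigma\ge C_0\|\theta\|_2\sqrt{\log(1/\delta)}/\varepsilon$, for an absolute constant $C_0$.*
3. *Changing each of two $(\varepsilon,\delta)$-indistinguishable distributions by $\eta$ in total variation adds at most $(1+e^\varepsilon)\eta$ to $\delta$.*
4. *If $P,P'$ are $(\varepsilon,\delta)$-indistinguishable and $|S|\le B$, then*
$$\mathbb E_PS-\mathbb E_{P'}S\le(e^\varepsilon-1)\,\mathbb E_{P'}|S|+2\delta B.$$

Part 4 follows by applying the definition to the level sets of the positive and negative parts of $S$.

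### 2.3 Shuffle-DP

We use the multiple-shuffler setting of [22]. A protocol has a public random string $\omega$ and a collection of shufflers, each with a list of users who may access it. User $i$ runs a public randomizer $\mathcal R_i(x_i;\omega)$ with independent private coins. It sends the resulting messages to shufflers that it may access. The analyzer sees $\omega$ and the multiset of messages received by each shuffler.

In [22], access is enforced by identifiers issued by the analyzer. Our lower bound covers this case by including the identifiers in $\omega$. The attackers in that proof run only their own randomizers.

### 2.4 Poisoning Attacks

**Definition 2.2.** A protocol is *$p$-private* if, for every $C\subseteq[n]$ with $|C|\le p$, the string $\omega$ together with the shuffled messages of the users outside $C$ is $(\varepsilon,\delta)$-DP.

**Definition 2.3.** A protocol has *error $\alpha$ against $q$ attackers with probability $1-\beta$* if the following holds for every input. Any set of at most $q$ users may send arbitrary messages to the shufflers that they can access. These messages may depend on all records and on $\omega$, but not on the honest users' coins. The output must still be within $\alpha$ of $Q(D)$ with probability at least $1-\beta$.

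### 2.5 Tools from Secure Computation

Let $F$ be a function of $N$ inputs, all from finite sets. For $C\subseteq[N]$ and $H=[N]\setminus C$, the *residual function* is $F(x_H,\cdot)$. Below, "within $\eta$" refers to total variation, and $\eta>0$ is arbitrary.

**Fact A (Split and mix [18]).** Suppose each of a given number of users splits an element of a finite abelian group into sufficiently many random summands. Then the multiset of all summands is within $\eta$ of a distribution that depends only on the total. (Each cyclic factor is handled under its own tag.)

**Fact B (Additive encodings [6]).** Every finite two-party function $\varphi$ has randomized encoders into a finite abelian group with the following properties. The value $\varphi(u,v)$ can be decoded from $\mathrm{Enc}_1(u)+\mathrm{Enc}_2(v)$ with probability at least $1-\eta$. This sum is within $\eta$ of a distribution that depends only on $\varphi(u,v)$.

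**Fact C (Non-interactive computation with a dealer [3]).** For every finite $F$ there are correlated strings $(\rho_1,\dots,\rho_N)$, generated from a uniform finite seed, and messages $m_i=e_i(x_i,\rho_i)$ that together determine $F(x)$. For every $C$, the law of $(\rho_C,m_H)$ depends only on $F(x_H,\cdot)$.

**Fact D (Perfectly secure computation [5]).** If $N>3k$, every finite functionality has a perfectly secure protocol against $k$ malicious parties. It uses private pairwise channels, a fixed number of rounds and fixed message lengths.

We apply Fact D to the functionality that adds one uniform seed from each party, modulo the number of seeds, and gives $\rho_i$ to party $i$. For any adversary, its view and the honest outputs then have the law of $(\mathrm{Sim}(\rho_C),\rho_H)$. Here $\rho$ is distributed as in Fact C, and $\mathrm{Sim}$ is a randomized map.

## 3 A Straw-man Solution

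One could estimate the histogram by the method of [22] and evaluate $Q$ on the estimate. The resulting error bound grows linearly with $U$, so it says nothing when $U\ge n$.

A better attempt assigns a shuffler to each set $T$ of $q$ users. The users *outside* $T$ use it to compute a noisy answer securely. At least one such shuffler is free of attackers. Two difficulties remain.

First, the analyzer receives an answer for every $T$ and for every input that it can supply on behalf of the drop-outs. With a single noise value, it learns all differences between these answers exactly. For distinct count, the differences reveal which records are present. The noise must therefore be a random *function* of the inputs.

Second, users must supply that function. A corrupted supplier could choose the "noise" $x\mapsto x_1$ and so expose the first user's record.

## 4 Methodology

Section 4.1 builds the secure computation. Section 4.2 resolves both difficulties for queries of small curvature. Section 4.3 extends the result to all sensitivity-1 queries.

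### 4.1 Evaluation with Detection

**Lemma 4.1.** *Let $N>3k$, let $F$ be a finite function of $N$ inputs, and let $\eta>0$. There is a one-round, one-shuffler protocol with the following properties for every $C$ with $|C|\le k$.*

- *The shuffled messages of $H$ are within $\eta$ of a distribution that depends only on $F(x_H,\cdot)$.*
- *If all users are honest, the output is $F(x)$ with probability at least $1-\eta$.*
- *If $C$ sends arbitrary messages independent of the honest coins, then with probability at least $1-\eta$ the output is either $\bot$ or a value of $F(x_H,\cdot)$.*

*Proof.* We first obtain privacy and correctness, and then add detection.

*One trial.* Each user $i$ runs its side of the protocol of Fact D alone. It draws its seed and coins, and guesses every incoming message uniformly at random. This gives an output $\rho_i$ and a version $\mathrm{tr}_{ij}$ of its two-way transcript with each user $j$. Call $\{i,j\}$ *consistent* if $\mathrm{tr}_{ij}=\mathrm{tr}_{ji}$.

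Regard $m_i=e_i(x_i,\rho_i)$ as an element of some $\mathbb Z_M$. User $i$ draws independent uniform keys $K_{ij}\in\mathbb Z_M^N$ for $j\ne i$. The users contribute to the following sums.

- Each pair $\{i,j\}$ has its own sum. Using Fact B, the pair encodes the function that equals $K_{ij}+K_{ji}$ if the pair is consistent, and $\bot$ otherwise.
- In the *main sum*, user $i$ contributes $(0,\dots,m_i,\dots,0)+\sum_{j\ne i}K_{ij}$.

Let $\mathcal E$ be the event that all pairs inside $H$ are consistent. Fix the seeds and coins of $H$ and their guesses for the messages from $C$. By induction on rounds, exactly one choice of the remaining guesses satisfies $\mathcal E$. Thus $\Pr[\mathcal E]$ is positive and does not depend on $x$. Moreover, given $\mathcal E$, the honest views are those of a real execution against an adversary that sends uniformly random messages.

For correctness, take $C=\emptyset$. On $\mathcal E$, the analyzer decodes all pair values and subtracts them from the main sum. It obtains $(m_1,\dots,m_N)$ and hence $F(x)$.

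For privacy, ignore the errors of Fact B for the moment. The total contribution of $H$ is then a randomized function of three objects:

1. the values $(\mathrm{tr}_{ic},K_{ic})$ for $i\in H$ and $c\in C$;
2. the function values of the pairs inside $H$;
3. the honest part of the main sum.

The first two do not depend on $x$, and they determine whether $\mathcal E$ holds. If $\mathcal E$ fails, an inconsistent honest pair has a key that is independent of both. The third object is then uniform. If $\mathcal E$ holds, the third object is $m_H$ plus a sum of keys determined by the first two. The keys are independent of the execution, so it suffices to simulate $((\mathrm{tr}_{ic}),m_H)$ given $\mathcal E$. By Fact D, this pair is a randomized function of $(\rho_C,m_H)$. By Fact C, its law depends only on the residual function.

Run enough independent trials in parallel that, with honest users, some trial is fully consistent except with arbitrarily small probability. Implement all sums by Fact A. Choose the errors in Facts A and B after fixing the number of trials. This proves the first two properties.

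*Detection.* Let $\mathcal Y$ be the range of $F$. Each user draws a uniform table $\psi_i:\mathcal Y\to\{0,1\}^b$. The users run the construction above for

$$F'\big((x_i,\psi_i)_i\big)=\big(F(x),\psi_1(F(x)),\dots,\psi_N(F(x))\big).$$

User $i$ also sends a separate message $(i,\psi_i)$. The analyzer decodes $(v,t_1,\dots,t_N)$ without using these separate messages. It outputs $v$ if each name $i$ occurs exactly once and $t_i=\psi_i(v)$ for all $i$. Otherwise it outputs $\bot$.

Privacy is preserved because $F(x_H,\cdot)$ and the independent tables $\psi_H$ determine the residual function of $F'$.

Now fix $i\in H$. Attackers cannot remove messages, so a unique message named $i$ carries the true $\psi_i$. Replace the honest messages for $F'$ by their simulation, at an arbitrarily small cost. The decoded tuple then depends on $\psi_i$ only through its values on the range of $F(x_H,\cdot)$. A value outside that range is therefore accepted with probability at most $2^{-b}$. Taking $b$ large completes the proof. ∎

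### 4.2 Curvature-Calibrated Protocol

Let $g$ be a real function on finite multisets over $\mathcal X$. Put $\partial_bg(z)=g(z+b)-g(z)$. For $a\in\mathcal X^\ell$, put $\partial_a=\partial_{a_1}\cdots\partial_{a_\ell}$. If the records of $z$ are indexed and $S$ is a set of indices, put

$$\nabla_Sg(z)=\sum_{S_0\subseteq S}(-1)^{|S\setminus S_0|}\,g(z-z_{S_0}).$$

Möbius inversion gives, for any such function $h$,

$$h(z-z_T+a_1+\dots+a_\ell)=\sum_{S\subseteq T}\ \sum_{S'\subseteq[\ell]}\nabla_S\partial_{a_{S'}}h(z).\tag{1}$$

**Definition 4.2.** The *curvature* of $g$ is

$$\kappa(g)=\max_{|z|\le n,\ b\in\mathcal X}\Big(\sum_{|S|\le q}\ \sum_{\ell=0}^p\ \sum_{a\in\mathcal X^\ell}\big(\nabla_S\partial_a\partial_bg(z)\big)^2\Big)^{1/2}.$$

The term with $S=\emptyset$ and $\ell=0$ is the ordinary sensitivity to inserting $b$. The other terms measure how the effect of $b$ varies under the deletions and insertions available to the analyzer.

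Fix $\kappa>0$ with $\kappa\ge\kappa(g)$, and identify $\mathcal X$ with $\mathbb Z_U$. Let $x^T$ be $x$ with the entries in $T$ replaced by an erasure symbol $*$. Adding anything to $*$ gives $*$. The value $g(x^T)$ is computed on the non-erased records. With sufficiently large constants, set

$$\tau=\frac{\kappa}{\sqrt{n^qU^p}},\qquad \sigma=\Theta\Big(\frac{\kappa\sqrt{\log(1/\delta)}}{\varepsilon}\Big),\qquad L=\Theta(\sigma\sqrt\Lambda),$$

where $L$ is a multiple of $\tau$. Let $\bar g$ be $g$ rounded to the nearest multiple of $\tau$.

**Randomizer.** Fix $p+q+1$ disjoint *teams* $G_t$. Each has $p+1$ users, one of whom is its leader.

1. Each team member $j$ draws a uniform mask $\nu_j\in\mathbb Z_U^n$. Write $\nu^t=\sum_{j\in G_t}\nu_j$.
2. Each leader draws a centered Gaussian table $N_t$ on $(\mathcal X\cup\{*\})^n$ with covariance $\sigma^22^{-d(y,y')}$, where $d$ is Hamming distance. This covariance is valid because $2^{-d}$ is the product of the kernels $(1+\mathbb I[y_j=y'_j])/2$. The leader rounds all entries to multiples of $\tau$ and clips them to $[-L,L]$, obtaining $\bar N_t$.
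3. Each $T\subseteq[n]$ with $|T|=q$ has a shuffler with access list $[n]\setminus T$. On it, these users run Lemma 4.1 with $k=\max\{p,q\}$ for

$$F_T=\bar g(x^T)+\sum_{t:\,G_t\cap T=\emptyset}\bar N_t(x^T+\nu^t).$$

The inputs of $F_T$ are the records, masks and tables, and the same inputs are used for every $T$. A legal table is any table with entries in $\tau\mathbb Z\cap[-L,L]$. In Lemma 4.1 we take $\eta=\min\{\beta,\delta\}/(20n^q)$.

**Analyzer.** Return the first output that is not $\bot$. If there is none, return 0.

**Theorem 4.3.** *Fix $p,q$. For $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\beta>0$, this protocol achieves the following.*

- *It is $p$-private.*
- *It estimates $g(D)$ with error $O(\kappa\Lambda/\varepsilon)$ against $q$ attackers, with probability at least $1-\beta$.*
- *It uses one round and $\binom nq$ shufflers.*

*Proof.* For privacy, fix $C$ with $|C|\le p$ and let $H=[n]\setminus C$. Let $x,x'$ differ only at $i\in H$. By Lemma 4.1, the honest messages are within $\delta/20$ of a randomized function of the residual functions of all the $F_T$.

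*Step 1: teams that meet $C$ reveal nothing.* Such a team has an honest member. Give the analyzer the vector $(x_H,0_C)+\sum_{j\in G_t\cap H}\nu_j$, and also $\bar N_t$ if the leader is honest. These determine the team's term in every $F_T$, for all inputs of $C$. The vector is uniform. Hence the law of this information does not depend on $x$, and it is independent of the other teams.

Call a team *honest* if it avoids $C$. For $|T|=q$ and $a\in\mathcal X^{C\setminus T}$, let $y(T,a)$ equal $x$ on $H\setminus T$, $a$ on $C\setminus T$, and $*$ on $T$. It remains to protect the array

$$Y(T,a)=\bar g(y(T,a))+\sum_{t\text{ honest}:\ G_t\cap T=\emptyset}\bar N_t(y(T,a)+\nu^t),$$

which has at most $n^qU^p$ entries.

There are at least $q+1$ honest teams, so some honest team avoids $T$. Let $t(T)$ be the first one. For each honest $t$, define

$$Y_t(T,a)=\mathbb I[t=t(T)]\,\bar g(y(T,a))+N_t(y(T,a)+\nu^t).$$

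By the Gaussian tail bound and the choice of $L$, with probability at least $1-\delta/20$ none of these noise entries is clipped. In that event $Y$ is obtained by rounding the $Y_t$ and adding the appropriate entries, because $\bar g$ takes values in $\tau\mathbb Z$. Since $(1+e)/10<1/2$, Lemma 2.1(3) reduces our task to showing that $(Y_t)_t$ is $(\varepsilon,\delta/2)$-indistinguishable on $x$ and $x'$.

*Step 2: structure of the noise.* The noise in $Y_t$ is centered Gaussian with covariance $\sigma^2\Sigma$, where

$$\Sigma((T,a),(T',a'))=2^{-d(y(T,a),\,y(T',a'))}.$$

This matrix depends on neither $x$ nor the masks.

Let $I$ be the union of $C$, $\{i\}$ and all teams, so $|I|=O(1)$. Call $T\cap I$ the *cell* of $(T,a)$. Define a linear map $B$ from coefficient vectors to arrays by

$$(B\xi)(T,a)=\sum_{S\subseteq T\setminus I}\ \sum_{S'\subseteq C\setminus T}\xi(T\cap I,S,S',a_{S'}).$$

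The entries of $BB^\top$ are

$$\mathbb I[T\cap I=T'\cap I]\cdot2^{|(T\cap T')\setminus I|}\prod_{c\in C\setminus T}\big(1+\mathbb I[a_c=a'_c]\big).$$

We claim that, in the positive semidefinite order,

$$\Sigma\succeq c_1BB^\top,\qquad c_1=6^{-|I|}4^{-q}.\tag2$$

The matrix $\Sigma$ is an entrywise product over coordinates. By the Schur product theorem, we may bound its factors separately.

- For $j\in I\setminus C$, the factor dominates $\frac12\mathbb I[\,j\in T\Leftrightarrow j\in T'\,]$.
- For $c\in C$, the factor is $(1+\mathbb I[u=u'])/2$ on $\mathcal X\cup\{*\}$. It dominates $\frac16$ times the block-diagonal kernel that equals $1+\mathbb I[u=u']$ on $\mathcal X$ and 1 at $(*,*)$. Indeed, for a vector $v$ with $s=\sum_{u\in\mathcal X}v_u$,
$$s^2+\|v\|_2^2\le2(s+v_*)^2+3\|v\|_2^2\le6\cdot\tfrac12\big((s+v_*)^2+\|v\|_2^2\big).$$
- After these replacements, the product is block diagonal over cells. Within a cell, $|T\setminus I|=|T'\setminus I|=q'\le q$. The coordinates outside $I$ contribute
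$$4^{-q'}4^{|(T\cap T')\setminus I|}=4^{-q'}\sum_S3^{|S|}\,\mathbb I[S\subseteq T\setminus I]\,\mathbb I[S\subseteq T'\setminus I].$$
This kernel dominates $4^{-q}2^{|(T\cap T')\setminus I|}$.

This proves (2). We can therefore write the noise in $Y_t$ as $\sigma\sqrt{c_1}\,B\xi_t$ plus an independent Gaussian whose law does not depend on $x$. The $\xi_t$ are independent standard Gaussian vectors.

*Step 3: the shift in the mean.* Let $\Delta(T,a)$ be the value of $\bar g(y(T,a))$ under $x$ minus its value under $x'$. We show that $\Delta=B\theta$ with $\|\theta\|_2=O(\kappa)$.

On a cell containing $i$, we have $\Delta=0$. For any other cell $E$, put $z=(x_j)_{j\in H\setminus(E\cup\{i\})}$ and $h=\partial_{x_i}g-\partial_{x'_i}g$. Before rounding, the difference is $h(z-z_{T\setminus I}+a)$, where $+a$ inserts all entries of $a$. By (1), it is represented by the coefficients

$$\theta(E,S,S',a')=\nabla_S\partial_{a'}h(z).$$

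There are at most $2^p$ choices of $S'$. The squared norm of these coefficients is thus at most $2^p\cdot4\kappa^2$ on each of the at most $2^{|I|}$ cells.

Rounding changes each entry of the difference by at most $\tau$. The coefficient indexed by $(T\cap I,T\setminus I,C\setminus T,a)$ occurs only in entry $(T,a)$, so it can absorb this change. This adds at most $\tau\sqrt{n^qU^p}=\kappa$ to $\|\theta\|_2$.

Finally, $t(T)$ depends only on the cell. Assign the coefficients of each cell to that team. The difference between $x$ and $x'$ then amounts to shifting $(\sigma\sqrt{c_1}\,\xi_t)_t$ by a vector of norm $O(\kappa)$. Lemma 2.1(2) and post-processing complete the privacy proof.

For utility, some $T$ contains all attackers, and only honest users can access its shuffler. By Lemma 4.1 and a union bound, with probability at least $1-\beta$ the analyzer returns some $F_{T'}$ evaluated on the honest inputs and on legal inputs for the attackers. The underlying multiset arises from $D$ by at most $2q$ deletions followed by at most $q$ insertions. Each of these changes $g$ by at most $\kappa$. The error is therefore at most

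$$3q\kappa+\tau/2+(p+q+1)L=O(\kappa\Lambda/\varepsilon).\qquad∎$$

### 4.3 Extension to All Queries

We reduce curvature by averaging over random deletions and random insertions.

**Lemma 4.4.** *Let $Q$ have sensitivity 1, and let $0<w\le\min\{n,U\}$. There is a function $g$ with $|g(D)-Q(D)|\le w$ for all datasets of size $n$, and*

$$\kappa(g)\le\sqrt{p!}\,(U/w)^{p/2}(n/w)^{q/2}.$$

*Proof.* Extend $Q$ to all multisets by the usual Lipschitz extension,

$$f(z)=\min_{|D|=n}\big\{Q(D)+\tfrac12\|z-D\|_1\big\}.$$

Then $f=Q$ on datasets of size $n$, and $|\partial_bf|\le1/2$ everywhere.

Put $\gamma=w/n$ and $\lambda=w/U$. Form $\tilde z$ by deleting each record of $z$ independently with probability $\gamma$, and let $J_j$ indicate that record $j$ is deleted. Let $P=(P_u)_{u\in\mathcal X}$ consist of independent $\mathrm{Poisson}(\lambda)$ counts. Define

$$g(z)=\mathbb E f(\tilde z+P).$$

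Then $|g(D)-Q(D)|\le(\gamma n+\lambda U)/2=w$.

Define the Charlier polynomials by $\sum_{m\ge0}c_m(y)t^m/m!=e^{-t}(1+t/\lambda)^y$. For $y\sim\mathrm{Poisson}(\lambda)$ and bounded $\psi$, they satisfy

$$\mathbb E[\partial^m\psi(y)]=\mathbb E[\psi(y)c_m(y)],\qquad \mathbb E[c_m(y)c_{m'}(y)]=\mathbb I[m=m']\,m!\,\lambda^{-m},$$

where $\partial$ is the forward difference. The first identity holds because the generating function is the density of $\mathrm{Poisson}(\lambda+t)$ relative to $\mathrm{Poisson}(\lambda)$. The second holds because the product of the generating functions at $t$ and $t'$ has mean $e^{tt'/\lambda}$.

Fix $z$ and $b$, and let $\phi=\partial_bf(\tilde z+P)$. For a multi-index $\mathbf m=(m_u)_{u\in\mathcal X}$, put

$$\chi_{S,\mathbf m}=\prod_{j\in S}(J_j/\gamma-1)\prod_uc_{m_u}(P_u).$$

These variables are orthogonal, and $\mathbb E\chi_{S,\mathbf m}^2\le\gamma^{-|S|}\,\mathbf m!\,\lambda^{-|\mathbf m|}$.

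An inserted record survives with probability $1-\gamma$. Removing record $j$ from $z$ is the same as conditioning on $J_j=1$. Hence, if $a\in\mathcal X^\ell$ has multiplicities $\mathbf m$,

$$\nabla_S\partial_a\partial_bg(z)=(1-\gamma)^{\ell+1}\,\mathbb E[\phi\,\chi_{S,\mathbf m}].$$

Exactly $|\mathbf m|!/\mathbf m!$ tuples have multiplicities $\mathbf m$. Since $\gamma,\lambda\le1$, Bessel's inequality bounds the sum in Definition 4.2 by

$$\sum_{|S|\le q,\ |\mathbf m|\le p}\frac{|\mathbf m|!}{\mathbf m!}\,\mathbb E[\phi\,\chi_{S,\mathbf m}]^2\le p!\,\gamma^{-q}\lambda^{-p}\,\mathbb E\phi^2\le p!\,\gamma^{-q}\lambda^{-p}.\qquad∎$$

*Proof of the upper bound in Theorem 1.1.* For every $0<w\le\min\{n,U\}$, Theorem 4.3 and Lemma 4.4 give error

$$O\big(w+(U/w)^{p/2}(n/w)^{q/2}\Lambda/\varepsilon\big).\tag3$$

Take $w=(U^pn^q\Lambda^2/\varepsilon^2)^{1/(r+2)}$. If $w\le n$, then (3) is $O(w)$. Otherwise, send no messages and output $Q(D_0)$ for a fixed dataset $D_0$. This has error at most $n$. ∎

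## 5 Lower Bound

Given the honest messages, the analyzer can simulate many further executions. It can supply any inputs for $p$ drop-outs, and it can make any $q$ honest users appear to flood. We construct a query for which accuracy in all these executions reveals too much about a constant number of other users.

### 5.1 A Hard Query

Fix positive integers $w,m,V,V',s$ and $R\ge20w^q$. Let $\Omega=[m+w-1]^q\times[V]^p$. Let $\mathcal H$ be a pairwise independent family of hash functions $\Omega\to\{0,\dots,R-1\}$ with uniform values, whose members have distinct names in $[V']^s$.

The domain has three kinds of records:

- a *blank*;
- *tokens* $(\ell,u)$, with $\ell\in[q]$ and $u\in[m+w-1]$;
- *labelled records* $(i,\ell,v)$, with label $i\in[w]$ and slot $\ell\in[p+s]$, where $v\in[V]$ if $\ell\le p$ and $v\in[V']$ otherwise.

Its size is $1+q(m+w-1)+wpV+wsV'$. Any additional domain elements are treated as blanks.

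Label $i$ is *complete* in $D$ if each of its slots occurs exactly once and its last $s$ values name a function $h_i\in\mathcal H$. Its first $p$ values then form its *probe* $a_i\in[V]^p$. A tuple $u\in[m+w-1]^q$ is *absent* if none of the tokens $(\ell,u_\ell)$ occurs in $D$.

Let $\mu(D)$ be the largest number of complete labels $i$ that can be assigned absent tuples $u^i$ such that $h_i(u^i,a_i)=0$ and no two tuples share a token. When $q=0$, this is simply the number of complete labels with $h_i(a_i)=0$.

Inserting or deleting a record affects at most one label or one token. A valid assignment therefore stays valid after discarding at most one label, so $\mu$ changes by at most 1. Hence $Q=\mu/2$ has sensitivity 1.

**Lemma 5.1.** *Let $\varepsilon\le1$, $\delta\le1/n$, and $n\ge\max\{qm+w(p+s),\,40se^sw\}$. Suppose a $p$-private protocol for $Q$ has error less than $w/8$ against $q$ attackers with probability at least $2/3$. Then*

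$$m^qV^p\le100\,e^{2s}\varepsilon^2w^2R.$$

*Proof.* Reserve $q$ disjoint *pools* of $m$ users, and one further user for each slot of each label. All remaining users hold blanks.

*Step 1: hybrid experiments.* For $t=0,\dots,w$, define experiment $\mathsf E_t$ as follows.

1. For each $\ell\in[q]$, choose a uniform sequence of distinct values $u^1_\ell,\dots,u^w_\ell\in[m+w-1]$ and a uniform user $j_\ell$ in pool $\ell$. Give the other $m-1$ tokens $(\ell,\cdot)$ to the other users of the pool by a uniform bijection.
2. User $j_\ell$ holds a blank and is an attacker. It sends the messages of $w$ independent runs of its own randomizer, on the tokens $(\ell,u^1_\ell),\dots,(\ell,u^w_\ell)$.
3. Choose the probes $a_i$ independently and uniformly. For $i>t$, choose $h_i$ uniformly. For $i\le t$, choose $h_i$ uniformly subject to $h_i(u^i,a_i)=0$. The users of label $i$ hold the records that describe $a_i$ and $h_i$.

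Say that the analyzer *accepts* if its output exceeds $3w/8$. Let $\pi_t$ be the acceptance probability in $\mathsf E_t$.

In $\mathsf E_w$ we have $Q=w/2$, so $\pi_w\ge2/3$. In $\mathsf E_0$ there are $w^q$ absent tuples, so $\mathbb E\mu\le w\cdot w^q/R\le w/20$. By Markov's inequality, $Q\le w/4$ with probability at least $9/10$. Thus $\pi_0\le1/3+1/10$, and for some $t\ge 1$,

$$\pi_t-\pi_{t-1}\ge\frac1{5w}.\tag4$$

Put $K(h,z)=R\,\mathbb I[h(z)=0]-1$. For uniform $h\in\mathcal H$,

$$\mathbb EK(h,z)=0,\qquad\mathbb E|K(h,z)|\le2,\qquad\mathbb E[K(h,z)K(h,z')]=(R-1)\,\mathbb I[z=z'].\tag5$$

Write $z=(u^t,a_t)$. The density of $\mathsf E_t$ relative to $\mathsf E_{t-1}$ is $1+K(h_t,z)$. Therefore

$$\pi_t-\pi_{t-1}=\mathbb E_{\mathsf E_{t-1}}\big[\mathbb I[\text{accept}]\,K(h_t,z)\big].\tag6$$

*Step 2: one honest view simulates every $z$.* In $\mathsf E_{t-1}$, extend the bijection of pool $\ell$ by mapping $j_\ell$ to $u^t_\ell$. This gives a bijection from the pool to the $m$ values outside $\{u^i_\ell:i\ne t\}$. Let $\Gamma$ consist of these extended bijections and of $(u^i,a_i,h_i)_{i\ne t}$.

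Given $\Gamma$, each choice of $j_\ell$ corresponds to exactly one outcome of item 1 for pool $\ell$, and these outcomes are equally likely. Hence $z$ is uniform on a set $\Omega_\Gamma$ of size $m^qV^p$, and $z$ determines the attackers. The function $h_t$ is uniform and independent of $(\Gamma,z)$.

Fix $\Gamma$, and let $C$ be the $p$ users holding the probe of label $t$. Let $Z(h)$ be the analyzer's view when $C$ drops out and *all other users are honest*, with the following inputs:

- the pools hold tokens according to the extended bijections;
- the labels $i\ne t$ hold the values in $\Gamma$;
- the last $s$ users of label $t$ hold the name of $h$;
- the remaining users hold blanks.

Given $z\in\Omega_\Gamma$, complete this view in two steps. First add fresh runs of the randomizers of $C$ on the probe $a_t$. Then, for each $\ell$, add $w-1$ runs of the randomizer of $j_\ell$, on the tokens $(\ell,u^i_\ell)$ with $i\ne t$.

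The run of $j_\ell$ on $(\ell,u^t_\ell)$ is already in $Z(h)$. The completed view therefore has exactly the law of the view in $\mathsf E_{t-1}$ given $\Gamma$, $z$ and $h_t=h$. The completion does not use $h$.

Let $A_z(Z)\in[0,1]$ be the probability of acceptance after this completion, and put

$$S(h,Z)=\frac1{|\Omega_\Gamma|}\sum_{z\in\Omega_\Gamma}A_z(Z)\,K(h,z).$$

Given $\Gamma$, the right side of (6) equals $\mathbb E_h\,\mathbb E\,S(h,Z(h))$.

*Step 3: decoupling.* For every fixed $Z$, (5) gives

$$\mathbb E_hS(h,Z)=0,\qquad\mathbb E_hS(h,Z)^2\le\frac{R}{m^qV^p}.$$

It also gives $\mathbb E_h\sup_Z|S(h,Z)|\le2$.

Fix $h_0\in\mathcal H$. By $p$-privacy and Lemma 2.1(1), $Z(h)$ and $Z(h_0)$ are $(s\varepsilon,se^{s\varepsilon}\delta)$-indistinguishable. Apply Lemma 2.1(4) for each $h$, and average over $h$. This gives

$$\mathbb E_h\,\mathbb E\,S(h,Z(h))\le(e^{s\varepsilon}-1)\sqrt{\frac R{m^qV^p}}+4se^{s\varepsilon}\delta\le e^s\varepsilon\sqrt{\frac R{m^qV^p}}+\frac1{10w}.$$

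Averaging over $\Gamma$ and comparing with (4) proves the lemma. ∎

Each attacker in this proof sends the messages of only $w\le n$ honest runs.

### 5.2 Choice of Parameters

*Proof of the lower bound in Theorem 1.1.* We prove it for all sufficiently large $n$ and $U$, with $N=\min\{n,U\}$ in place of $n$ in the definition of $W$. Since $U^{-1/2}\le\varepsilon\le1$,

$$N^{1/3}\le W\le U^{(r+1)/(r+2)}.$$

For a small constant $c>0$, set

$$s=2r(r+2),\quad w=\lfloor cW\rfloor,\quad m=\Big\lfloor\frac N{4(q+1)}\Big\rfloor,\quad V=V'=\Big\lfloor\frac U{2w(p+s)}\Big\rfloor.$$

Let $R$ be the power of two in $[20w^q,40w^q)$. When $c$ is small and $N$ is large, we have $1\le w\le m$, the domain has size at most $U$, and the condition on $n$ in Lemma 5.1 holds. Moreover,

$$m\ge\frac N{8(q+1)},\qquad V\ge\frac U{4w(p+s)}\ge1600\,U^{1/(r+2)}.$$

Since $|\Omega|\le U^r$, we can embed $\Omega$ in a field of characteristic two whose size lies between $R$ and $40U^r$. Let $\mathcal H$ consist of the affine maps on this field, truncated to $\log_2R$ bits. This family is pairwise independent, and $|\mathcal H|\le1600U^{2r}\le V^s$. The query is therefore well defined.

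If a protocol had error less than $w/8$, Lemma 5.1 would give

$$N^qU^p\le C_1\varepsilon^2w^{r+2}\le C_1c^{r+2}N^qU^p,$$

where $C_1$ does not depend on $c$. This is false for small $c$. Hence the error is at least $w/8=\Omega(W)$. ∎

**Remark.** If $q=0$, taking $w=W$ in (3) matches this lower bound within a factor $O(\Lambda)$ for $n>U$ as well. For $q\ge1$ and $n$ much larger than $U$, our bounds do not match.

## 6 Application

**Projection and unfiltered key join.** Consider the number of distinct records. Consider also the number of keys that occur in both of two tables, where a record is a pair (table, key). For both queries, $\partial_bg(z)\in\{0,1\}$, and its value depends only on whether each of at most two records, determined by $b$, is present in $z$.

A term $\nabla_S\partial_a\partial_bg(z)$ vanishes unless every entry of $a$ and every record indexed by $S$ is one of these two. It also vanishes if $S$ indexes a record with more than $q$ copies in $z$, because that record stays present. Only $O(1)$ terms remain, each at most $2^{p+q}$ in absolute value. Thus $\kappa(g)=O(1)$. For constant $p$ and $q$, Theorem 4.3 gives error $O(\Lambda/\varepsilon)$.

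This is compatible with the square-root lower bound for distinct count in [2], which assumes a constant fraction of drop-outs.

**Filtered key join.** Let table $A$ have rows $(\text{key},a)$ with $a\in\mathbb F_{32}^d$. Let table $B$ have rows $(\text{key},b,b_0)$ with $b\in\mathbb F_{32}^d$ and $b_0\in\mathbb F_{32}$. Each user holds one row or a blank. The query counts the keys that occur exactly once in each table and whose joined row satisfies $\langle a,b\rangle+b_0=0$. Its sensitivity is at most 2.

**Corollary 6.1.** *Let $\varepsilon\le1$ and $\delta\le1/n$. With $\lfloor n/120\rfloor$ keys and a suitable $d=O(\log n)$, the domain has size $O(n^3)$, and every 1-private one-round protocol for this query has error $\Omega(n)$ at success probability $2/3$. This holds even if accuracy is required only when all users are honest.*

*Proof.* The query is $\mu$ with $p=1$, $q=0$, $s=m=1$, $R=32$, $V=32^d$, $V'=32V$ and $w=\lfloor n/120\rfloor$. The affine maps $a\mapsto\langle a,b\rangle+b_0$ are pairwise independent. Choose the least $d$ with $V>3200e^2w^2$. The domain then has size $1+33wV=O(n^3)$, and the inequality of Lemma 5.1 fails. Hence the error for $\mu$ is at least $w/4$. ∎

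## 7 Conclusion

For $U\ge n$ and a constant number of attackers, we determined the optimal worst-case error of sensitivity-1 queries under one-round shuffle-DP, up to a logarithmic factor. Drop-outs and flooding each impose a polynomial cost, and the two costs compound. Queries of small curvature avoid this cost.

Three questions remain.

1. What is the optimal error under flooding when $n$ is much larger than $U$?
2. How does it behave when the number of attackers grows with $n$?
3. For which queries can the curvature bound be achieved with polynomial communication?
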